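# Density estimation for associated sampling: ties and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,X_2,\ldots$ be associated variables with a common bounded density of Hölder smoothness $s$. Suppose only that $\mathrm{Cov}(X_i,X_j)\le A\rho_{|i-j|}$ with $\rho$ nonincreasing, so that the law of a pair may charge the diagonal. For every such $\rho$ we find the order of the minimax risk in $L^p[0,1]$, $1\le p\le 2$. It is the order for independent sampling if and only if $\sum\rho_k^{1/3}<\infty$. For $\rho_k=k^{-a}$ we find the minimax exponent for all $a>0$, at a point and in every $L^p[0,1]$, $1\le p\le\infty$. These bounds match up to constants unless $a\in\{1,3\}$ or $p$ takes one critical value. When $a>3$ the pointwise and uniform rate is $n^{-s/(2s+1+1/a)}$, and for $2a<p<\infty$ linear estimators lose a power of $n$. The upper bounds rest on inequalities for the number of near ties of an observation. The lower bounds use stationary sequences built from moving minima.

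## 1 Introduction

From $n$ independent observations, a density of smoothness $s$ can be estimated at the rate $n^{-s/(2s+1)}$ and no faster. The kernel estimator achieves this rate (see Tsybakov [17]). Viennet [18] and Dedecker and Merlevède [6] showed that the integrated rate survives under summability conditions on mixing and related coefficients.

For associated variables, dependence is measured by covariances. Consistency of the kernel estimator in this setting goes back to Roussas [15] and Bagai and Prakasa Rao [2]. Behaviour like that of independent samples was obtained by Roussas [16] and, for notions of weak dependence modelled on association, by Doukhan and Louhichi [8] and Gannaz and Wintenberger [10]. Those results supplement the covariance condition with bounds on the joint densities of the pairs $(X_i,X_j)$.

Oliveira [14] pointed out that such densities fail to exist in one of the simplest associated models, the moving minimum, where observations are tied with positive probability. He allowed each pair to put mass on the diagonal. Assuming suitable summability of both the diagonal and the off-diagonal parts, he showed that the variance of the kernel estimator is asymptotically $g_2(x,x)\int K^2/(nh)$, where $g_2$ is the summed diagonal density. Ties therefore determine the variance, but their amount enters his result as an assumption. This leaves two questions. How many ties does a given decay of the covariances permit? How much accuracy do they cost, whatever estimator is used?

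We answer both for bounded Hölder densities, assuming nothing about the joint laws beyond association and $\mathrm{Cov}(X_i,X_j)\le A\rho_{|i-j|}$, with $1=\rho_0\ge\rho_1\ge\cdots$. The largest possible total diagonal mass has order $\sum\rho_k^{1/3}$. The squared minimax risk in $L^p[0,1]$, $1\le p\le2$, has order

$$\inf_{0<h\le1}\Big\{h^{2s}+\frac1{nh}\sum_{k=0}^{n-1}\min\big(\rho_k^{1/3},\rho_kh^{-2}\big)\Big\}$$

(Theorem 5.4). For $\rho_k=k^{-a}$ the minimax risk in $L^p[0,1]$ has order $n^{-r}$, with $r$ given in the following table (Theorem 5.6). The pointwise rate is the one for $p=\infty$.

| | $p^*$ | $r$ for $1\le p<p^*$ | $r$ for $p^*<p\le\infty$ |
|---|---|---|---|
| $a>3$ | $2a+a/s$ | $\dfrac{s}{2s+1}$ | $\dfrac{s+1/p}{2s+1+1/a}$ |
| $1<a<3$ | $2a+3/s$ | $\dfrac{s}{2s+3/a}$ | $\dfrac{s+1/p}{2s+4/a}$ |
| $0<a<1$ | $2+3/s$ | $\dfrac{as}{2s+3}$ | $\dfrac{a(s+1/p)}{2s+4}$ |

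On the boundaries of the table we obtain the exponent, but not always the exact order. Linear estimators, which include kernel estimators with nonrandom bandwidths, miss the exponent when $a>3$ and $2a<p<\infty$ (Theorem 5.7). For independent data, a change of regime in $p$ and a failure of linear methods arise from inhomogeneous smoothness (Donoho, Johnstone, Kerkyacharian and Picard [7]). Here the smoothness is homogeneous, and both effects are caused by near ties gathering at an unknown location. We know of no earlier minimax lower bound for this problem beyond the one inherited from independent sampling.

The upper bound for $p\le2$ is the easy part. It uses a smoothing argument of the kind behind the cube root covariance inequality of Bagai and Prakasa Rao [1]. The main work lies in two other places. First, for $a>3$ the usual lag by lag estimate inflates the pointwise variance by $h^{-3/a}$, whereas the true worst case is $h^{-1/a}$. Section 3 reaches this through a recursion comparing one observation with a whole block. Second, the necessity of $\sum\rho_k^{1/3}<\infty$ requires a stationary associated sequence that loses information at all time scales at once. Section 5 builds one as a cascade of moving minima.

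## 2 Definitions, assumptions and preliminaries

Random variables are *associated* if any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, whenever it exists. Independent variables are associated. So are unions of independent associated families, and nondecreasing functions of associated variables (Esary, Proschan and Walkup [9]).

Fix $s,L,A>0$ and a sequence $1=\rho_0\ge\rho_1\ge\cdots\ge0$. The following two conditions are in force throughout. Stationarity is not required.

**(H)** The variables $X_i$ have a common density $f\le L$ on $\mathbb R$. Its derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

**(C)** The variables $X_i$ are square integrable and associated, and $\mathrm{Cov}(X_i,X_j)\le A\rho_{|i-j|}$ for $i\ne j$.

Write $\|\cdot\|_p$ for the norm of $L^p[0,1]$ and set

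$$R_{n,p}=\inf_{\widetilde f}\ \sup\ \big(\mathbb E\|\widetilde f-f\|_p^2\big)^{1/2}.$$

The infimum is over estimators based on $X_1,\ldots,X_n$, and the supremum is over all laws satisfying **(H)** and **(C)**. Define $R_n^\circ$ in the same way with the loss $|\widetilde f(x)-f(x)|$. By translation invariance it does not depend on $x$. For $0<h\le1$ let

$$D_n(h)=\sum_{k=0}^{n-1}\min\big(\rho_k^{1/3},\rho_kh^{-2}\big).$$

Some results concern polynomial decay.

**(P)** For some $a>0$, $\rho_k=k^{-a}$ for all $k\ge1$.

In that case we put $\alpha=\max(a,1)$, $\beta=\max(a,3)$ and

$$p^*=2\alpha+\frac\beta s,\qquad r(p)=\min\Big\{\frac a{p^*},\ \frac{a(s+1/p)}{sp^*+1}\Big\},\qquad v_n(h)=\big(n^{-a}h^{-\beta-1}\big)^{1/\alpha}.$$

The positive constants $c,C$ may depend on $s,L,A$, on fixed exponents such as $a$ and $p$, and on fixed auxiliary functions. They never depend on $n$, $h$ or the law of the sequence, nor on $\rho$ when **(P)** is not assumed. The symbol $\asymp$ denotes a two-sided bound with such constants.

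We start with a localized form of Newman's covariance inequality [13]. For a closed interval $J$, let $\pi_J$ be the nearest point projection onto $J$, and let $\Gamma_{ij}(J)=\mathrm{Cov}(\pi_J(X_i),\pi_J(X_j))$.

LEMMA 2.1. *Let $F_1,F_2$ be functions of finitely many $\pi_J(X_i)$, with Lipschitz constants $\lambda_{1,i},\lambda_{2,i}$ in the $i$th argument. Then*

$$|\mathrm{Cov}(F_1,F_2)|\le\sum_{i,j}\lambda_{1,i}\lambda_{2,j}\Gamma_{ij}(J).$$

*If no point lies in more than $\kappa$ of the intervals $J_\nu$, then $\sum_\nu\Gamma_{ij}(J_\nu)\le\kappa\,\mathrm{Cov}(X_i,X_j)$.*

*Proof.* Put $\overline F_u=\sum_i\lambda_{u,i}\pi_J(X_i)$. The functions $\overline F_u\pm F_u$ are nondecreasing. The first claim follows on adding $\mathrm{Cov}(\overline F_1+F_1,\overline F_2\mp F_2)\ge0$ and $\mathrm{Cov}(\overline F_1-F_1,\overline F_2\pm F_2)\ge0$. The second follows from Hoeffding's formula

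$$\Gamma_{ij}(J)=\iint_{J\times J}\mathrm{Cov}(1_{X_i>x},1_{X_j>y})\,dx\,dy,$$

whose integrand is nonnegative. □

Let $\chi$ equal $1$ on $[-2,2]$, vanish outside $[-3,3]$, and be linear in between. Given $\delta>0$, write $\chi_\nu(y)=\chi(y/\delta-\nu)$ for $\nu\in\mathbb Z$. Then $\mathbb E\chi_\nu(X_i)\le6L\delta$, and each point lies in at most seven of the supports. If $\nu$ is an integer nearest to $y/\delta$, then $\chi_\nu=1$ on $[y-\delta,y+\delta]$. For $G\subset\mathbb R$, let $G^\delta$ be its closed $\delta$-neighbourhood.

Let $\psi$ be a Lipschitz function supported in $[-w,w]$. For $x\in\mathbb R$, $0<h\le1$ and a set $I$ of $n$ consecutive indices, define

$$\psi_\nu(y)=\psi\Big(\frac{y-x}h-\nu\Big),\qquad S_\nu=\sum_{i\in I}\psi_\nu(X_i).$$

LEMMA 2.2. *For $i\ne j$ and $\delta>0$,*

$$\mathbb P(|X_i-X_j|\le\delta)\le C\big(\delta+\rho_{|i-j|}\delta^{-2}\big).\tag{1}$$

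*Moreover, $\sum_{\nu\in\mathbb Z}\mathrm{Var}\,S_\nu\le CnD_n(h)$.*

*Proof.* The probability in (1) is at most $\sum_\nu\mathbb E[\chi_\nu(X_i)\chi_\nu(X_j)]$. The products of the means sum to at most $C\delta$. By Lemma 2.1 the covariances sum to at most $C\rho_{|i-j|}\delta^{-2}$.

Next let $\mathcal N\subset\mathbb Z$, $G=\{x+\nu h:\nu\in\mathcal N\}$ and $\delta=2wh$. For all $i,j$,

$$\sum_{\nu\in\mathcal N}\mathrm{Cov}(\psi_\nu(X_i),\psi_\nu(X_j))\le C\min\Big\{\mathbb P(X_i\in G^\delta,\ |X_i-X_j|\le\delta),\ \rho_{|i-j|}h^{-2}\Big\}.\tag{2}$$

Indeed, the two means are equal, so each covariance is at most $\mathbb E[\psi_\nu(X_i)\psi_\nu(X_j)]$. This gives the first bound. The second comes from Lemma 2.1 if $i\ne j$, and from the first if $i=j$.

Take $\mathcal N=\mathbb Z$ and $k=|i-j|$. If $\rho_k\ge h^3$, then (1) at radius $2w\rho_k^{1/3}$ bounds the probability in (2) by $C\rho_k^{1/3}$. Otherwise use the second bound in (2). Summing over $i,j$ finishes the proof. □

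LEMMA 2.3. *Let $B_1,\ldots,B_q$ be disjoint sets of at most $N$ indices. Let $\varphi=\varphi\circ\pi_J$ have Lipschitz constant $\lambda$, and put $Z_l=N^{-1}\sum_{i\in B_l}(\varphi(X_i)-\mathbb E\varphi(X_i))$. Then, for $t>0$,*

$$\mathbb P\big(\min_l|Z_l|>t\big)\le\prod_{l=1}^q\min\Big(1,\frac{4\,\mathrm{Var}\,Z_l}{t^2}\Big)+\frac{4\lambda^2}{t^2N^2}\sum_{l<l'}\ \sum_{i\in B_l,\,j\in B_{l'}}\Gamma_{ij}(J).$$

*Proof.* Let $g$ vanish on $[-t/2,t/2]$, equal $1$ outside $[-t,t]$, and be linear in between. The probability is at most $\mathbb E\prod_lg(Z_l)$. Detach the factors one at a time using Lemma 2.1, and bound each $\mathbb Eg(Z_l)$ by Chebyshev's inequality. □

## 3 Near ties and the variance of the estimator

For an integer $k\ge1$ and $\delta>0$, count the near ties of $X_i$ by

$$M_i(k,\delta)=\#\{j:|j-i|\le k,\ |X_j-X_i|\le\delta\},\qquad M_i^*(k,\delta)=M_i(2k,\delta)-M_i(k,\delta).$$

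For $G\subset\mathbb R$ and $t>0$ put

$$\tau_G(k,\delta,t)=\sup_i\mathbb P\big(X_i\in G^\delta,\ M_i(k,\delta)>t\big).$$

All three quantities are nondecreasing in $\delta$.

If $X_i$ is close to many members of a distant block, those members are close to one another. This observation gives the following recursion.

LEMMA 3.1. *For all $i,k,\delta,t$ and $G$,*

$$\mathbb P\big(X_i\in G^\delta,\ M_i^*(k,\delta)>t\big)\le C\,\frac{k\delta}t\,\tau_G(k,6\delta,t/4)+C\,\frac{k\rho_k}{t\delta^2}.$$

*Proof.* The indices with $k<|j-i|\le2k$ form at most two blocks, each of length at most $k$. On the event considered, one of them supplies more than $t/2$ near ties. It suffices to treat a fixed such block $B$.

Let $T_\nu=\sum_{j\in B}\chi_\nu(X_j)$ and $\mathcal N=\{\nu:\nu\delta\in G^{2\delta}\}$. Let $g$ vanish on $[0,t/4]$, equal $1$ on $[t/2,\infty)$, and be linear in between. If $X_i\in G^\delta$ and $B$ supplies more than $t/2$ near ties, then an integer $\nu$ nearest to $X_i/\delta$ belongs to $\mathcal N$ and satisfies $\chi_\nu(X_i)g(T_\nu)=1$. By Lemma 2.1 the probability of this is at most

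$$\sum_{\nu\in\mathcal N}\mathbb E[\chi_\nu(X_i)g(T_\nu)]\le6L\delta\sum_{\nu\in\mathcal N}\mathbb P(T_\nu>t/4)+C\,\frac{k\rho_k}{t\delta^2}.$$

If $\nu\in\mathcal N$, $j\in B$ and $\chi_\nu(X_j)>0$, then $X_j\in G^{6\delta}$ and $M_j(k,6\delta)\ge T_\nu$. Hence

$$\sum_{\nu\in\mathcal N}\mathbb P(T_\nu>t/4)\le\frac4t\sum_{j\in B}\sum_{\nu\in\mathcal N}\mathbb E[\chi_\nu(X_j);\,T_\nu>t/4]\le\frac{28k}t\,\tau_G(k,6\delta,t/4).\qquad\square$$

For $a<3$ the recursion is dominated by the longest lags, and for $a>3$ by the shortest. We solve it separately in the two cases.

LEMMA 3.2. *Suppose **(P)** holds with $1<a<3$. If $G$ has $m$ points and $k$ is a power of two, then*

$$\mathbb E\big[M_i(k,\delta);\,X_i\in G^\delta\big]\le C\big(mk\delta^2+k^{1-a}\delta^{-2}\big).$$

*Proof.* Choose $\gamma\in((a-1)/2,1)$ and then $\eta>0$ such that $\kappa_1=1-\gamma-\eta$ and $\kappa_2=2\gamma+1-a-\eta$ are positive. Fix $d\ge\max(5,\gamma/\kappa_1)$. We prove by induction on $\log_2k$ that, for a suitable constant $C_0$ and all $\delta,t>0$,

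$$\tau_G(k,\delta,t)\le C_0\Phi(k,\delta,t),\qquad\Phi(k,\delta,t)=m\delta\Big(\frac{k\delta}t\Big)^d+\frac{k^{1-a}}{t\delta^2}.\tag{3}$$

Write $\varepsilon=k\delta/t$, and let $\varepsilon_0\le1$ be a constant to be chosen. If $\varepsilon\ge\varepsilon_0$, then (3) follows from $\tau_G\le2Lm\delta$ as soon as $C_0\ge2L\varepsilon_0^{-d}$. If $\varepsilon<\varepsilon_0$ and $t\le6$, the second term of $\Phi$ is $k^{3-a}t^{-3}\varepsilon^{-2}\ge1/216$, so $C_0\ge216$ suffices.

Suppose then that $\varepsilon<\varepsilon_0$ and $t>6$. For $k=1$ the left side of (3) vanishes. Otherwise, for $1\le u\le\log_2k$, set

$$k_u=k2^{-u},\qquad\delta_u=\delta2^{\gamma u},\qquad t_u=c_1t2^{-\eta u},$$

where $c_1\sum_{u\ge1}2^{-\eta u}=1/2$. Since $M_i(k,\delta)\le3+\sum_uM_i^*(k_u,\delta_u)$, the event $M_i(k,\delta)>t$ forces $M_i^*(k_u,\delta_u)>t_u$ for some $u$. We have

$$\frac{k_u\delta_u}{t_u}=\frac{2^{-\kappa_1u}}{c_1}\,\varepsilon,\qquad\frac{k_u^{1-a}}{t_u\delta_u^2}=\frac{2^{-\kappa_2u}}{c_1}\,\frac{k^{1-a}}{t\delta^2}.$$

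As $d\kappa_1\ge\gamma$, it follows that $\Phi(k_u,6\delta_u,t_u/4)\le C\Phi(k,\delta,t)$. Lemma 3.1 and the induction hypothesis give, after summing over $u$,

$$\tau_G(k,\delta,t)\le C_1(\varepsilon_0C_0+1)\Phi(k,\delta,t),$$

with $C_1\ge1$ independent of $\varepsilon_0$ and $C_0$. Taking $\varepsilon_0=1/(2C_1)$ and $C_0\ge2C_1$ closes the induction.

Now integrate the tail. The range $t\le k\delta$ contributes at most $2Lmk\delta^2$. For $t=k\delta z$ with $z\ge1$, apply (3) at the larger radius $\delta\sqrt z$:

$$\tau_G(k,\delta,t)\le C_0\big(m\delta z^{(1-d)/2}+k^{-a}\delta^{-3}z^{-2}\big).$$

Integration against $k\delta\,dz$ gives the result. □

LEMMA 3.3. *Suppose **(P)** holds with $a>3$. There are $c,C$ such that, for all $i,k\ge1$ and $t>0$,*

$$\mathbb P\Big(M_i\big(k,c(t/k)^{a/3}\big)>t\Big)\le Ct^{-a}.$$

*In particular, $\mathbb P(\#\{j:X_j=X_i\}>t)\le Ct^{-a}$.*

*Proof.* Write $\lambda=k/t$ and $q=\lceil a\rceil$. For $\gamma\ge1$ and $d\ge0$, say that $\mathcal S(\gamma,d)$ holds if, for some $c,C$ and all $k,t$,

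$$\tau_{\mathbb R}(k,c\lambda^{-\gamma},t)\le Ct^{-a}\lambda^d.$$

In checking this we may suppose $\lambda>1/3$, because $M_i\le3k$. We may then suppose $t\ge8q$, by enlarging $C$. Our goal is $\mathcal S(a/3,0)$.

*Step 1: $\mathcal S(1,5q+1)$ holds.* This crude bound is in the spirit of Birkel's moment inequalities [4]; we prove it directly. Let $F$ be the distribution function of $X_1$ and let $\delta=1/(36\lambda)$. For $0\le\nu\le1+1/\delta$ put

$$T_\nu=\sum_{|j-i|\le k}\chi_\nu(F(X_j)).$$

Then $M_i(k,\delta/L)\le\max_\nu T_\nu$. Since $F(X_j)$ is uniform, $\mathbb ET_\nu\le18k\delta=t/2$.

Fix $\nu$ and cut the range of $j$ into consecutive blocks of length $N=\lfloor t/(8q)\rfloor$, the last possibly shorter. There are at most $4k/N\le C\lambda$ blocks. Define $Z_l$ as in Lemma 2.3, with $J=\mathbb R$ and $\varphi=\chi_\nu\circ F$, whose Lipschitz constant is at most $C\lambda$. Then $|Z_l|\le1$. As $\sum\rho_k<\infty$, we also have $\mathrm{Var}\,Z_l\le C\lambda^2/t$.

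Call a block heavy if $|Z_l|>1/(16\lambda)$. If at most $2q$ blocks are heavy, then

$$T_\nu\le t/2+2qN+4k/(16\lambda)\le t.$$

So $T_\nu>t$ yields $q$ heavy blocks, no two of them adjacent. By Lemma 2.3, any given $q$ nonadjacent blocks are all heavy with probability at most $(C\lambda^4/t)^q+C\lambda^4t^{-a}$. There are at most $C\lambda^{q+1}$ choices of $\nu$ and of the blocks, which proves the claim.

*Step 2: if $1\le\gamma<\gamma'<(a-1)/2$, then $\mathcal S(\gamma,d)$ implies $\mathcal S(\gamma',d')$, where $d'=\max(0,d-(\gamma'-1)/2)$.* Choose $\eta>0$ such that

$$(1+\eta)\gamma\le\gamma',\qquad\eta(1+a+d)<(\gamma'-1)/2,\qquad2\gamma'+\eta<a-1.$$

For $u\ge0$ set

$$k_u=2^u\lfloor t/6\rfloor,\qquad t_u=c_1t2^{-\eta u},\qquad\delta_u=c'(t/k_u)^{\gamma'},$$

where $c_1\sum_{u\ge0}2^{-\eta u}=1/2$. Only the $u$ with $k_u<k$ will be used, and they satisfy $2^u\le12\lambda$. Since $2k_0+1\le t/2$,

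$$M_i(k,c'\lambda^{-\gamma'})\le t/2+\sum_{u:\,k_u<k}M_i^*(k_u,\delta_u).$$

We have $k_u/t_u\asymp2^{(1+\eta)u}$. Hence, for $c'$ small enough, $\mathcal S(\gamma,d)$ applies to $\tau_{\mathbb R}(k_u,6\delta_u,t_u/4)$ for every $u$. Lemma 3.1 then gives

$$\mathbb P\big(M_i^*(k_u,\delta_u)>t_u\big)\le Ct^{-a}\Big(2^{(d+1-\gamma'+\eta(1+a+d))u}+2^{(1-a+2\gamma'+\eta)u}\Big).$$

The coefficient of $u$ is below $d'$ in the first term and negative in the second. The sum over $2^u\le12\lambda$ is therefore at most $Ct^{-a}\lambda^{d'}$.

*Conclusion.* We have $1<a/3<(a-1)/2$. Apply Step 2 along a finite increasing sequence of exponents in $((1+a/3)/2,\,a/3]$ that ends at $a/3$. Each application lowers $d$ by at least $(a/3-1)/4$ until it reaches zero. A long enough sequence thus gives $\mathcal S(a/3,0)$. The assertion on exact ties follows by letting $k\to\infty$. □

We can now bound the variance over any set of locations.

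THEOREM 3.4. *Suppose **(H)**, **(C)** and **(P)** hold, with $a\notin\{1,3\}$. For every $\mathcal N\subset\mathbb Z$ with $m\ge1$ elements,*

$$\sum_{\nu\in\mathcal N}\mathrm{Var}\Big(\frac{S_\nu}{nh}\Big)\le Cm^{1-1/\alpha}v_n(h).$$

*Consequently, for $z>0$,*

$$\#\Big\{\nu:\mathrm{Var}\Big(\frac{S_\nu}{nh}\Big)>z\Big\}\le C\Big(\frac{v_n(h)}z\Big)^\alpha.\tag{4}$$

*Proof.* If $a<1$, then $D_n(h)\le Cn^{1-a}h^{-2}$, and Lemma 2.2 suffices. Let $a>1$ and $\ell=mh$. We must show that

$$\sum_{\nu\in\mathcal N}\mathrm{Var}\,S_\nu\le Cn\,\ell^{1-1/a}h^{1-\beta/a}.$$

For $\ell\ge1$ this again follows from Lemma 2.2, since $D_n(h)\le Ch^{1-\beta/a}$.

For $\ell<1$, let $k$ be the least power of two with $k\ge(\ell h^3)^{-1/a}$. Use the first bound in (2) at lags up to $k$, and the second beyond. With $G$ and $\delta=2wh$ as there,

$$\sum_{\nu\in\mathcal N}\mathrm{Var}\,S_\nu\le Cn\sup_i\mathbb E\big[M_i(k,\delta);\,X_i\in G^\delta\big]+Cnk^{1-a}h^{-2}.$$

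Here $k^{1-a}h^{-2}\asymp mkh^2\asymp\ell^{1-1/a}h^{1-3/a}$, so Lemma 3.2 settles the case $a<3$.

If $a>3$, take $t_0=C_2\ell^{-1/a}$, with $C_2$ so large that the radius in Lemma 3.3 is at least $\delta$ for all $t\ge t_0$. The expectation is then at most

$$t_0\,\mathbb P(X_i\in G^\delta)+C\int_{t_0}^\infty t^{-a}\,dt\le C\ell^{1-1/a}.$$

Since also $h^{1-3/a}\le1$, this settles the case $a>3$.

Finally, if $m$ of the variances exceed $z$, then $mz\le Cm^{1-1/\alpha}v_n(h)$, which gives (4). □

## 4 Convergence rates of the estimators

Let $K$ be Lipschitz and compactly supported, with integral $1$ and vanishing moments of orders $1,\ldots,\lceil s\rceil-1$. For $0<h\le1$ let

$$\widehat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

THEOREM 4.1. *Under **(H)** and **(C)**,*

$$\mathbb E\|\widehat f_n-f\|_2^2\le C\Big(h^{2s}+\frac{D_n(h)}{nh}\Big).$$

*If **(P)** also holds, with $a\notin\{1,3\}$, then for every $x$,*

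$$\mathbb E\big(\widehat f_n(x)-f(x)\big)^2\le C\big(h^{2s}+v_n(h)\big).$$

*The last bound has order $n^{-2r(\infty)}$ when $h=n^{-a/(sp^*+1)}$.*

*Proof.* By Taylor's formula the bias is at most $Ch^s$. With $\psi(y)=K(-y)$ we have $\widehat f_n(x+\nu h)=S_\nu/(nh)$. For the first claim, integrate the bound of Lemma 2.2 over $x\in[0,h]$. For the second, take $m=1$ in Theorem 3.4. □

For large $p$ we need an estimator that limits the damage done at the few unknown locations where the variance is large. We combine truncation with the median of means of Nemirovsky and Yudin [12]. Lovas and Tukora [11] apply the latter to kernel estimators under strong mixing.

Take a compactly supported orthonormal wavelet basis whose scaling function and wavelet $\psi$ are Lipschitz, with $\psi$ orthogonal to polynomials of degree less than $\lceil s\rceil$ (Daubechies [5]). For $j\ge0$ put $h_j=2^{-j}$ and $\psi_{j\nu}(y)=\psi(y/h_j-\nu)$. For $j=-1$ put $h_j=1$ and use the scaling function instead. Let $\theta_{j\nu}=h_j^{-1}\int f\psi_{j\nu}$. By **(H)** and Taylor's formula,

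$$|\theta_{j\nu}|\le L_1h_j^s,\qquad f=\sum_{j,\nu}\theta_{j\nu}\psi_{j\nu}\quad\text{uniformly},$$

where $L_1$ depends only on $s$, $L$ and the basis.

Fix an integer $q\ge2$, and let $n\ge4q$ and $N=\lfloor n/(4q)\rfloor$. Choose $2q-1$ blocks of $N$ consecutive observations, separated by gaps of length $N$. On each block compute the average of $h_j^{-1}\psi_{j\nu}(X_i)$. Let $\widetilde\theta_{j\nu}$ be the median of these averages, projected onto $[-L_1h_j^s,L_1h_j^s]$. The estimator is the uniformly convergent series

$$\widetilde f_n=\sum_{j,\nu}\widetilde\theta_{j\nu}\psi_{j\nu}.$$

It depends on $s,L,q$, but not on $a$, $A$ or $p$.

THEOREM 4.2. *Suppose **(H)**, **(C)** and **(P)** hold, with $a<q$ and $a\notin\{1,3\}$. For $1\le p\le\infty$, $p\ne p^*$,*

$$\big(\mathbb E\|\widetilde f_n-f\|_p^2\big)^{1/2}\le Cn^{-r(p)}.$$

*For $p=p^*$ the bound holds with an extra factor $\log n$.*

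*Proof.* Fix $j$, and write $h=h_j$ and $\varepsilon_\nu=|\widetilde\theta_{j\nu}-\theta_{j\nu}|\le2L_1h^s$. If $\varepsilon_\nu>t$, then at least $q$ block averages differ from $\theta_{j\nu}$ by more than $t$. Apply Lemma 2.3 to each choice of $q$ blocks, with $\varphi=h^{-1}\psi_{j\nu}$ and $J=[(\nu-w)h,(\nu+w)h]$, an interval containing its support.

The product in that lemma is at most the sum of the $q$th powers of its factors. If $\sigma_\nu^2$ is the variance of the average over a given block, then (4) and $q>\alpha$ give

$$\sum_\nu\min\Big(1,\frac{4\sigma_\nu^2}{t^2}\Big)^q=\int_0^1qz^{q-1}\,\#\{\nu:\sigma_\nu^2>zt^2/4\}\,dz\le Cv_n(h)^\alpha t^{-2\alpha}.$$

By Lemma 2.1 the covariance terms sum over $\nu$ to at most $Cn^{-a}h^{-4}t^{-2}$. Since $\beta\ge3$ and $\alpha\ge1$, we obtain

$$\sum_\nu\mathbb P(\varepsilon_\nu>t)\le Cn^{-a}h^{-\beta-1}t^{-2\alpha},\qquad0<t\le2L_1h^s.$$

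Integration shows that, for every finite $u>2\alpha$,

$$\mathbb E\sum_\nu\varepsilon_\nu^u\le Ch^{su}\,n^{-a}h^{-sp^*-1}.$$

Let $\Delta_j$ be the root mean square $L^p$ norm of the error at level $j$. The supports at that level have bounded overlap, so the $L^p$ norm is at most $Ch^{1/p}\|\varepsilon\|_{\ell^p}$, and also at most $Ch^s$. For finite $u$ with $2\alpha<u\le p$, Jensen's inequality therefore gives

$$\Delta_j\le C\min\Big\{h^s,\ h^{s+1/p}\big(n^{-a}h^{-sp^*-1}\big)^{1/u}\Big\}.\tag{5}$$

Suppose $2\alpha<p<p^*$, and let $h_*=n^{-a/(sp^*)}$. With $u=p$, the second bound in (5) equals $h_*^s(h_*/h)^{s(p^*/p-1)}$. Use it for $h\ge h_*$ and the first bound for $h<h_*$. Both series are geometric, so $\sum_j\Delta_j\le Ch_*^s=Cn^{-r(p)}$. Smaller $p$ follow by monotonicity of the norms. For $p=p^*$ the same computation gives $Ch_*^s\log n$.

Suppose $p>p^*$. Let $h_*=n^{-a/(sp^*+1)}$ and $u_0=(sp^*+1)/(s+1/p)$, so that $p^*<u_0<p$. The second bound in (5) equals

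$$h_*^{s+1/p}\,(h/h_*)^{(s+1/p)(1-u_0/u)}.$$

Take a fixed $u\in(2\alpha,u_0)$ for $h\ge h_*$ and a fixed $u\in(u_0,p)$ for $h<h_*$. Then $\sum_j\Delta_j\le Ch_*^{s+1/p}=Cn^{-r(p)}$. □

## 5 Optimality of the rates

All the lower bounds come from one construction, which we describe first. Every sequence in it is strictly stationary, so the theorems of this section remain true if stationarity is added to **(C)**.

A *switch* with memory $k$ and mean $\theta$ is the moving minimum $\xi_i=\min(Z_i,\ldots,Z_{i+k-1})$ of independent Bernoulli variables with mean $\theta^{1/k}$. Both $(\xi_i)$ and $(1-\xi_i)$ are associated. Values at distance at least $k$ are independent.

A *carrier* is a stationary associated sequence $(Y_i)$ with uniform marginals on $[0,1)$. For an interval $W$ write

$$P_W(k)=\mathbb P(Y_i\in W\text{ for some }1\le i\le k).$$

Fix a nonzero $C^\infty$ function $\omega$ supported in $(0,1)$, with $|\omega|\le1/2$ and $\int\omega=0$, that is nonpositive on $(0,1/2)$ and nonnegative on $(1/2,1)$. For $|\lambda|\le1$ let $Q(\lambda,\cdot)$ be the quantile function of the density $1+\lambda\omega$ on $[0,1]$. It is nondecreasing in both arguments.

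The construction takes three ingredients:

- a carrier $(Y_i)$;
- a family $\mathcal W$ of $m$ disjoint intervals $W=[x_W,x_W+h)\subset[0,1)$;
- finitely many triples $(k_l,b_l,e_l)$, with integers $1\le k_l\le n$, weights $b_l\ge0$ satisfying $\sum b_l\le1$, and $0\le e_l\le1/2$.

Given signs $\sigma\in\{-1,1\}^{\mathcal W}$, take switches $\xi^{W,l}$ with memory $k_l$ and mean $(1+\sigma_We_l)/2$, and uniform variables $U_i$. All these are independent of one another and of the carrier. Put

$$\Lambda_i^W=\sum_lb_l(2\xi_i^{W,l}-1),\qquad X_i'=\begin{cases}x_W+hQ(\Lambda_i^W,U_i)&\text{if }Y_i\in W\in\mathcal W,\\ Y_i&\text{otherwise.}\end{cases}$$

This is nondecreasing in $Y_i$, $U_i$ and the switches, so $(X_i')$ is associated. Its marginal density is $1+\epsilon\sum_W\sigma_W\omega_W$, where

$$\epsilon=\sum_lb_le_l,\qquad\omega_W(y)=\omega\big((y-x_W)/h\big).$$

Suppose the carrier is an independent sequence. Given the switches, the $X_i'$ are then independent, with means $\frac12+h^2\big(\int y\omega(y)\,dy\big)\sum_W\Lambda_i^W$. In that case

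$$\mathrm{Cov}(X_i',X_j')\le mh^4\sum_{l:\,k_l>|i-j|}b_l^2,\qquad i\ne j.\tag{6}$$

LEMMA 5.1. *Let $m\ge1$. Suppose that, whatever the means of the switches $\xi^{W,l}$,*

$$\mathrm{Cov}(X_i',X_j')\le2\rho_{|i-j|},\qquad i\ne j,\tag{7}$$

*and that*

$$\sum_l\frac{n\,e_l^2\,P_W(k_l)}{k_l}\le C,\qquad W\in\mathcal W.\tag{8}$$

*Then $R_{n,p}\ge c\min(\epsilon,h^s)(mh)^{1/p}$ for $1\le p\le\infty$, and $R_n^\circ\ge c\min(\epsilon,h^s)$.*

*Proof.* If $\epsilon>h^s$, scale down the $e_l$ so that $\epsilon=h^s$. Let $\phi$ be a smooth compactly supported density equal to $1$ on $[0,1/2]$. Put $f_0(y)=c_0\phi(c_0y)$ with $c_0\le1/2$. Take independent variables $X_i^0$ with density $f_0$, independent of everything else. Set $X_i=X_i'$ if $X_i^0\in[0,1]$, and $X_i=X_i^0$ otherwise.

The sequence $(X_i)$ is stationary and associated. Its density is

$$f_\sigma=f_0+c_0\epsilon\sum_W\sigma_W\omega_W,$$

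and $\mathrm{Cov}(X_i,X_j)=c_0^2\,\mathrm{Cov}(X_i',X_j')$ for $i\ne j$. Thus **(H)** and **(C)** hold if $c_0$ is a small enough constant.

Let $\sigma,\sigma'$ differ only at $W$, and condition on the carrier. The only inputs to $X_1,\ldots,X_n$ whose law changes are the Bernoulli variables entering some $\xi_i^{W,l}$ with $i\le n$ and $Y_i\in W$. Cutting time into blocks of length $k_l$ shows that, for each $l$, their expected number is at most

$$2k_l\lceil n/k_l\rceil P_W(k_l)\le4nP_W(k_l).$$

The mean of each such variable changes by at most $Ce_l/k_l$, and its variance is at least $c/k_l$. So each contributes at most $Ce_l^2/k_l$ to the Kullback–Leibler divergence. By (8) and data processing, the divergence $\mathrm{KL}$ between the laws $\mathbb P_\sigma,\mathbb P_{\sigma'}$ of the sample is bounded.

We finish with Assouad's argument. By [17, Lemma 2.6], $\int\min(d\mathbb P_\sigma,d\mathbb P_{\sigma'})\ge\frac12e^{-\mathrm{KL}}\ge c$. Hence every estimator satisfies

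$$\mathbb E_\sigma\int_W|\widetilde f-f_\sigma|+\mathbb E_{\sigma'}\int_W|\widetilde f-f_{\sigma'}|\ge c\int_W|f_\sigma-f_{\sigma'}|\ge c\epsilon h.$$

Average over $\sigma$, sum over $W$, and apply Hölder's inequality on the union of the intervals, which has length $mh$. This proves the bound for $R_{n,p}$. The same comparison at a point where $|\omega_W|$ is maximal proves the bound for $R_n^\circ$. □

We next build a carrier with as many ties as **(C)** permits. Put $\overline\rho_l=\rho_{2^l-1}$, and fix $l^*\ge0$ with $\overline\rho_{l^*}>0$. For $0\le l\le l^*$ let $\delta_l$ be the largest of $1,\frac12,\frac14,\ldots$ with $\delta_l^3\le\overline\rho_l$. The *cells of level $l$* are the dyadic subintervals of $[0,1)$ of length $\delta_l$.

To each level $l$ and each cell $I$ of that level attach its own independent sequence of independent uniform variables $Z_j$. From it form the moving minimum, transformed to be uniform,

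$$V_i^{l,I}=1-\big(1-\min(Z_i,\ldots,Z_{i+2^l-1})\big)^{2^l}.$$

Define $Y_i^0=V_i^{0,[0,1)}$ and

$$Y_i^l=\inf I+\delta_lV_i^{l,I},\qquad\text{where }I\text{ is the level }l\text{ cell containing }Y_i^{l-1}.$$

Each step is nondecreasing in its inputs and preserves the uniform law. So $Y_i=Y_i^{l^*}$ is a carrier, which we call the *cascade*. Write

$$k^*=2^{l^*},\qquad D^*=\sum_{l=0}^{l^*}2^l\delta_l.$$

Since $\rho_k^{1/3}\le2\delta_l$ for $k\ge2^l$,

$$\sum_{0\le k<2k^*}\rho_k^{1/3}\le3D^*.\tag{9}$$

LEMMA 5.2. *Let $h\le\delta_{l^*}$ be a power of $1/2$. The cascade has the following properties.*

*(a) Condition (7) holds if $\mathcal W$ consists of dyadic intervals of length $h$ and the switches have memory $k^*$.*

*(b) $\sum_{0\le k<k^*}\mathbb P(Y_1=Y_{1+k})\ge cD^*$.*

*(c) At least $c/h$ dyadic intervals $W$ of length $h$ satisfy $P_W(k^*)\le Ck^*h/D^*$.*

*Proof.* Let $1\le l\le l^*$ and $2^{l-1}\le k<2^l$. The level $l$ cells containing $Y_i$ and $Y_{i+k}$ are determined by the levels below $l$, through disjoint windows. They are therefore independent of each other, and the pair is independent of all sequences of level at least $l$. They coincide with probability $\delta_l$.

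(a) Condition on these two cells. Each of $X_i'$ and $X_{i+k}'$ lies in its cell, and depends only on its own uniform variable and on sequences attached to subintervals of that cell. The two conditional means are thus independent. The conditional covariance vanishes if the cells differ and is at most $\delta_l^2$ otherwise. So the covariance is at most $\delta_l^3\le\overline\rho_l\le\rho_k$. At lags $k\ge k^*$ the two variables are independent.

(b) A moving minimum over windows of length $2^{l'}>k$ takes equal values at lag $k$ with probability $(2^{l'}-k)/(2^{l'}+k)$. Hence, for $2^{l-1}\le k\le\frac342^l$,

$$\mathbb P(Y_i=Y_{i+k})\ge\delta_l\prod_{l'=l}^{l^*}\frac{2^{l'}-k}{2^{l'}+k}\ge c\delta_l.$$

There are at least $2^{l-2}$ such $k$. Sum over $l$ and add the term $k=0$.

(c) Put $u_W(k)=\mathbb P(Y_{i+k}\in W\mid Y_i\in W)$ and $g_W=\sum_{0\le k<k^*}u_W(k)$. For $2^{l-1}\le k<2^l$, the level $l$ cell of $Y_{i+k}$ is independent of $Y_i$, so $u_W(k)\le\delta_l$. Thus $g_W\le D^*$. By (b), the average of $g_W$ over all $1/h$ intervals is at least $cD^*$. A fixed fraction of the intervals therefore satisfy $g_W\ge cD^*/2$, and it remains to prove

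$$P_W(k^*)\,g_W\le2k^*h.\tag{10}$$

For Markov chains such a bound follows from the classical first entrance decomposition (see, for instance, Benjamini, Pemantle and Peres [3]). Here a correlation inequality replaces the Markov property.

For each $l$, consider the variables $Z_j$ attached to the level $l$ cell containing $W$. There are intervals $[z_l,z_l')$ such that $Y_j\in W$ exactly when, for every $l$, the minimum over the window starting at $j$ lies in $[z_l,z_l')$. Call a variable *low* if it is below $z_l$, and a *hit* if it lies in $[z_l,z_l')$. Then $Y_j\in W$ means that each of these windows contains a hit and no low variable.

Condition on $Y_i\in W$. The levels remain independent, and the variables outside the windows starting at $i$ are unaffected. Let $\zeta_l^-$ and $\zeta_l^+$ be the positions of the first and last hit in the level $l$ window. Given $\zeta_l^+=z$, the earlier positions in that window are hits independently, with a probability not depending on $z$. So $\zeta_l^-$ can be represented as the minimum of $\zeta_l^+$ and an independent shifted geometric variable. The family $(\zeta_l^-,\zeta_l^+)_l$ is therefore conditionally associated.

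Still under this conditioning, the indicator of $Y_j\in W$ for $j<i$ depends only on the variables before the windows and on $\zeta^-$, and it is nonincreasing in $\zeta^-$. For $j\ge i$ it depends only on the variables after the windows and on $\zeta^+$, and it is nondecreasing in $\zeta^+$.

Let $T$ be the first $j\ge1$ with $Y_j\in W$. Given $Y_i\in W$ and $(\zeta^-,\zeta^+)$, the events $\{T=i\}$ and $\{Y_{i+k}\in W\}$ are independent. Their conditional probabilities are both nondecreasing in $(\zeta^-,\zeta^+)$. Association gives

$$\mathbb P(T=i,\ Y_{i+k}\in W)\ge\mathbb P(T=i)\,u_W(k).$$

Sum over $1\le i\le k^*$ and $0\le k<k^*$. The left side is at most the expected number of visits to $W$ up to time $2k^*$, which is $2k^*h$. This proves (10). □

This already answers the first question of the introduction. Take $\mathcal W$ empty and pass from $X'=Y$ to $X$ as in the proof of Lemma 5.1. Parts (a) and (b) and inequality (9) give a lower bound for the total diagonal mass, while (1) gives an upper bound. Thus, over all laws satisfying **(H)** and **(C)**,

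$$\sup\ \sum_{j\ge1}\mathbb P(X_j=X_1)\asymp\sum_{k\ge0}\rho_k^{1/3},$$

where both sides may be infinite.

LEMMA 5.3. *For every $h\in\{1,\frac12,\frac14,\ldots\}$,*

$$R_{n,1}^2\ge c\min\Big(h^{2s},\frac{D_n(h)}{nh}\Big).$$

*Proof.* Let $l^*$ be the largest $l$ with $2^l\le n$ and $\overline\rho_l\ge h^3$. Then $h\le\delta_{l^*}$. Let $\mathcal L=\{l>l^*:2^l\le n\}$, and define $\mu_l\ge0$ for $l\in\mathcal L$ by

$$\sum_{l'\in\mathcal L,\ l'\ge l}\mu_{l'}=\overline\rho_l\,h^{-3}.$$

Then $\sum\mu_l\le1$. Put $\Sigma=\sum_{l\in\mathcal L}2^l\mu_l$. Grouping the lags dyadically and using (9),

$$D_n(h)\le3D^*+h^{-2}\sum_{l\in\mathcal L}2^l\overline\rho_l\le3D^*+2h\Sigma.$$

We treat the two terms by separate constructions.

For the first, use the cascade, the intervals of Lemma 5.2(c), and the single triple $(k^*,1,e)$ with $e^2=\min(1/4,D^*/(nh))$. Lemma 5.2 gives (7) and (8). Hence

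$$R_{n,1}^2\ge c\min\big(h^{2s},D^*/(nh)\big).$$

For the second, suppose $\Sigma>0$. Use an independent carrier and all $1/h$ dyadic intervals. Keep only the $l\in\mathcal L$ with $2^l\ge\Sigma/2$. The discarded ones contribute at most $\Sigma/2$ to $\Sigma$. For the kept ones set

$$k_l=2^l,\qquad b_l=\frac{\sqrt{\mu_l}}2,\qquad e_l=\frac{2^l\sqrt{\mu_l}}{2\sqrt{n\Sigma}}.$$

Over the kept indices $\sum2^{-l}\le4/\Sigma$, so $\sum b_l\le1$ by the Cauchy–Schwarz inequality. Also $e_l^2\le2^l/(4n)\le1/4$. Condition (7) follows from (6) and the definition of $\mu_l$. The sum in (8) is at most $1/4$. Finally $\epsilon\ge\frac18\sqrt{\Sigma/n}$. Hence

$$R_{n,1}^2\ge c\min\big(h^{2s},\Sigma/n\big).$$

The two bounds together prove the lemma. □

THEOREM 5.4. *Let $\rho$ be any nonincreasing nonnegative sequence with $\rho_0=1$, and let $1\le p\le2$. Over the class defined by **(H)** and **(C)**,*

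$$R_{n,p}^2\asymp\inf_{0<h\le1}\Big\{h^{2s}+\frac{D_n(h)}{nh}\Big\},$$

*with constants depending only on $s,L,A$. The kernel estimator with a suitable bandwidth attains this order. In particular,*

$$R_{n,p}=O\big(n^{-s/(2s+1)}\big)\quad\Longleftrightarrow\quad\sum_k\rho_k^{1/3}<\infty.$$

*Proof.* The upper bound is Theorem 4.1. For the lower bound, let $h$ be the largest of $1,\frac12,\ldots$ with $D_n(h)/(nh)\ge h^{2s}$. It exists because $D_n\ge1$. Lemma 5.3 gives $R_{n,p}^2\ge ch^{2s}$. If $h<1$, evaluation at $2h$ bounds the infimum by $2(2h)^{2s}$. If $h=1$, the infimum is at most $2$.

If the series converges, then $D_n$ is bounded, and $h=n^{-1/(2s+1)}$ gives the independent rate. Conversely, suppose that rate holds. Then nearly minimizing bandwidths satisfy $h_n=O(n^{-1/(2s+1)})$, and therefore $D_n(h_n)=O(1)$. For each fixed $k$, the $k$th term of $D_n(h_n)$ tends to $\rho_k^{1/3}$. Fatou's lemma shows that the series converges. □

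For example, under **(P)** the theorem gives the rate $(\log n/n)^{s/(2s+1)}$ at $a=3$, and $(\log n/n)^{s/(2s+3)}$ at $a=1$.

For pointwise loss and for large $p$ we need a carrier whose near ties all fall in one short interval.

LEMMA 5.5. *Let $h\le1/4$, $x\in[1/2,1]$ and $W=[x-h,x)$. Let $k$ satisfy $\rho_{k-1}\ge h$. There is a carrier with*

$$P_W(k)\le4h,\qquad\mathbb P(Y_i\in W,\ Y_j\in W)\ge h/4\quad\text{for }|i-j|\le k/2,$$

*for which (7) holds when $\mathcal W=\{W\}$ and the switches have memory $k$.*

*Proof.* Take a further switch $\xi$ with memory $k$ and mean $\theta=1-h/x$, and independent uniform variables $U_i'$. Set

$$Y_i=\begin{cases}U_i'&\text{if }U_i'\ge x,\\ (x-h)U_i'/x&\text{if }U_i'<x,\ \xi_i=1,\\ x-h+hU_i'/x&\text{if }U_i'<x,\ \xi_i=0.\end{cases}$$

This is uniform, and nondecreasing in $U_i'$ and $1-\xi_i$, so it is a carrier.

A visit to $W$ by time $k$ forces $\xi_1=0$ or $\xi_k=0$. Hence $P_W(k)\le2h/x\le4h$. If $|i-j|\le k/2$, the windows of $\xi_i$ and $\xi_j$ share at least $k/2$ variables. So the probability of visits at both times is at least $x^2(1-\sqrt\theta)\ge h/4$.

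Given all the switches, the $X_i'$ are independent. The conditional mean of $X_i'$ is constant on $\{\xi_i=1\}$ and always lies in $[0,1]$. So the covariances are at most $\mathbb P(\xi_i=0)\le2h$, and they vanish at lags of $k$ or more. □

We can now put the upper and lower bounds together.

THEOREM 5.6. *Consider the class defined by **(H)**, **(C)** and **(P)**, and let $1\le p\le\infty$. If $a\notin\{1,3\}$, then, as $n\to\infty$,*

$$R_n^\circ\asymp n^{-r(\infty)},\qquad R_{n,p}\asymp n^{-r(p)}\quad(p\ne p^*).$$

*In the excluded cases the lower bounds still hold, and the upper bounds hold with an extra factor $n^\eta$ for every $\eta>0$.*

*Proof.* The upper bounds are Theorems 4.1 and 4.2. For $a\in\{1,3\}$, apply those theorems with a slightly smaller exponent, and use the continuity of $r$ in $a$.

For the first lower bound, take a dyadic $h\asymp n^{-a/(sp^*)}$. We claim that $D_n(h)\ge cnh^{2s+1}$.

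- If $a\ge3$, the right side is bounded.
- If $1<a<3$, the lags up to $h^{-3/a}$ contribute at least $ch^{1-3/a}\asymp nh^{2s+1}$.
- If $a\le1$, each of the $n$ terms is at least $\min(n^{-a/3},n^{-a}h^{-2})\ge ch^{2s+1}$.

Lemma 5.3 now gives $R_{n,p}\ge R_{n,1}\ge cn^{-a/p^*}$.

For the second lower bound, take $h=n^{-a/(sp^*+1)}$, one interval, and one triple $(k,b,e)$, chosen as follows.

- If $a\le1$, use an independent carrier and $(n,h^s,1/2)$. By (6) the covariances are at most $h^{4+2s}=n^{-a}$, and they vanish from lag $n$ on. The sum in (8) is at most $1/4$.
- If $1<a\le3$, use an independent carrier and $(\lfloor h^{-4/a}\rfloor,1,h^s/2)$. The covariances are at most $h^4\le k^{-a}$, and they vanish from lag $k$ on. The sum in (8) is at most $Cnh^{2s+4/a}=C$.
- If $a>3$, use the carrier of Lemma 5.5 and $(\lfloor h^{-1/a}\rfloor,1,h^s/2)$. The sum in (8) is at most $Cnh^{2s+1+1/a}=C$.

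In each case $k\le n$, condition (7) holds, and $\epsilon=h^s/2$. Lemma 5.1 yields $R_{n,p}\ge ch^{s+1/p}$ and $R_n^\circ\ge ch^s$. □

The pointwise loss of rate persists for every strictly positive $\rho$, however fast it decays. Indeed, fix $k$ and apply Lemmas 5.5 and 5.1 with $h=(k/n)^{1/(2s+1)}$ and the triple $(k,1,h^s/2)$. For large $n$ this gives $R_n^\circ\ge c(k/n)^{s/(2s+1)}$, with $c$ independent of $k$. Hence $n^{s/(2s+1)}R_n^\circ\to\infty$.

Finally, we show that some nonlinearity, such as that of $\widetilde f_n$, is necessary.

THEOREM 5.7. *Suppose **(P)** holds with $a>3$, and let $2a<p<\infty$. For large $n$, every estimator of the form $\overline f(y)=n^{-1}\sum_{i=1}^nK_n(y,X_i)$, with $K_n$ nonrandom, bounded and measurable, satisfies*

$$\sup\big(\mathbb E\|\overline f-f\|_p^2\big)^{1/2}\ge cn^{-r'},\qquad r'=\frac s{2s+1+1/a-2/p}<r(p).$$

*The supremum is over the laws satisfying **(H)** and **(C)**, and $c$ does not depend on $K_n$.*

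*Proof.* We have $r'<s/(2s+1)$ because $1/a>2/p$. We have $r'<(s+1/p)/(2s+1+1/a)$ because $1+1/a>2/p$. Thus $r'<r(p)$.

Put $h=n^{-r'/s}$ and take $\lfloor1/(2h)\rfloor$ disjoint intervals $W\subset[1/2,1)$ of length $h$. Define

$$\Theta_W(g)=\frac{\int g\,\omega_W}{\int\omega_W^2},\qquad\lambda_W=\int\Theta_W\big(K_n(\cdot,z)\big)\,\omega_W(z)\,dz.$$

Then

$$|\Theta_W(g)|\le Ch^{-1}\int_W|g|\le Ch^{-1/p}\|g\|_p.\tag{11}$$

Suppose first that $\lambda_W\le1/2$ for every $W$. Sample independently from the density $f_\sigma$ of Lemma 5.1, with $\epsilon=h^s$. The quantity $\mathbb E_\sigma\Theta_W(\overline f-f_\sigma)$ is affine in $\sigma$, and the coefficient of $\sigma_W$ is $c_0h^s(\lambda_W-1)$. Its absolute value, averaged over $\sigma$, is therefore at least $c_0h^s/2$. Summing the first inequality in (11) over $W$ gives $\mathbb E_\sigma\|\overline f-f_\sigma\|_1\ge ch^s$ for some $\sigma$.

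Otherwise fix $W$ with $\lambda_W>1/2$. Use the carrier of Lemma 5.5 for this interval, with $k=\lfloor h^{-1/a}\rfloor\le n$ and the triple $(k,1,0)$. Pass from $X'$ to $X$ as in Lemma 5.1. Given $Y$ and $\Lambda^W$, the conditional mean of $\Theta_W(\overline f)$ is a function of $Y$ plus

$$\frac{c_0\lambda_W}{nh}\sum_{i=1}^n1_{Y_i\in W}\,\Lambda_i^W.$$

The covariances of $\Lambda^W$ are nonnegative, and are at least $\sqrt2-1$ at lags up to $k/2$. Consequently

$$\mathrm{Var}\,\Theta_W(\overline f)\ge\frac c{(nh)^2}\sum_{\substack{i,j\le n\\|i-j|\le k/2}}\mathbb P(Y_i\in W,\ Y_j\in W)\ge\frac{ck}{nh}.$$

By (11), $\mathbb E\|\overline f-f\|_p^2\ge cn^{-1}h^{2/p-1-1/a}=ch^{2s}$. In both cases the risk is at least $ch^s=cn^{-r'}$. □
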